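# All-Client Aggregation Inverts Participation Imbalance in Overparameterized Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning (AFL), fast clients upload more often and pull the model toward their data. The ACE method of Chang et al. averages the latest gradient of every client, which gives all clients the same weight in the objective. We ask whether they then have the same say in *which minimizer* is returned, and show that they do not.

For overparameterized regression with label noise, under ACE's own step-size scaling $\eta\propto T^{-1/2}$, we determine the limit of the final model for a general class of aggregation rules. ACE weights clients by the age of their cached gradients, so the imbalance survives at order one and now favors the slow clients. In a sparse regression problem, stragglers that are $\kappa$ times slower multiply ACE's sample complexity by $\kappa$, up to a logarithm, while Vanilla ASGD is unaffected. We also characterize the rules that have an implicit regularizer. Every other rule, including ACE with unequal speeds, can be made to follow an arbitrary vector field along the set of minimizers. Finally, we show that the inversion is forced on every unbiased rule in the class with near-minimal variance, and give a repair outside the class.

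## 1 Introduction

In federated learning, a server trains one model on data held by $n$ clients. Asynchronous methods update the model whenever a gradient arrives. A client's influence then grows with its speed, and the server minimizes a reweighted objective.

Chang et al. [1] call this **participation imbalance bias** and propose ACE to remove it. ACE caches the latest gradient of each client and steps along the average of the cache. Their analysis, like the others we know for such methods, bounds a gradient norm or an optimality gap. For overparameterized models, this leaves two issues open:

- **Stationarity does not identify the model.** If the model can fit all the data, every positive weighting of the clients has the same global minimizers. Test error depends on which of them is selected.
- **Caching reuses noise.** A gradient that stays in the cache for $\ell$ iterations contributes its signal $\ell$ times and its noise variance $\ell^2$ times. Equalizing the signal across clients therefore makes the noise unequal.

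We ask: *does the model returned by ACE depend on which clients are slow?* Our contributions are as follows.

- **Limit Theorem (Section 3).** We identify $\lim_{T\to\infty}w^T$ for linear aggregation rules, allowing unbounded exponential delays. The limit depends on the rule and the schedule through two numbers per client (Theorem 1).
- **Comparative Analysis (Section 4).** A rule has an implicit regularizer on every problem exactly when the ratio of these numbers is the same for all clients (Theorem 2). Vanilla ASGD always meets this condition, and ACE generally does not. Removing the dependence on speeds costs a factor $\max/\mathrm{mean}$ of the computation times in variance (Theorem 3).
- **Statistical Separation (Section 5).** In a solvable model, Vanilla ASGD minimizes a risk weighted by speed and ACE minimizes a risk weighted by slowness (Theorem 4). The gap in sample complexity is unbounded (Theorem 5).

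## 2 Related Work

**Asynchronous FL and its Mitigation Strategies.** Vanilla ASGD [2] and FedBuff [3] give all uploads the same weight. CA²FL [4], DuDe-ASGD [5] and ACE [1] use a cache, in the manner of incremental aggregated gradients [6]. The last two have the same update. Malenia SGD [7], Ringleader ASGD [8] and Rescaled ASGD [9] reweight uploads to obtain the optimal leading term in the time to reach a stationary point. These results do not say which stationary point is reached.

The cross-iteration independence lemma of [1] treats the noise in different ACE updates as uncorrelated. This fails while an entry remains cached, and the rate in [5] accounts for the reuse. The same correlation produces the effect studied here. We use no result of [1].

**Implicit Bias of Noise.** SGD with label noise drifts along the set of minimizers and decreases the trace of the Hessian [10, 11]. The closest work is that of Li, Wang and Arora [12], who build on Katzenberger [13]. They obtain the small-step limit of sequential SGD with a general noise covariance and prove sparse recovery for diagonal networks. They also design a noise that makes the limit rotate. Gu et al. [14] treat synchronous Local SGD with identically distributed data.

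We extend this theory, for label noise, to stale and reused gradients from clients with different data and speeds. Theorem 2 strengthens the rotation example to a necessary and sufficient condition and to arbitrary dynamics, using only ordinary label noise. Rotation driven by unequal temperatures is known in physics as the Brownian gyrator [15].

**Borrowed Tools.** We use virtual iterates [16] and the perturbed test function method [17]. Section 5 uses the entropy description of diagonal networks [18] and per-example parameters as in [19]. The repair in Section 4 applies the known fact that perturbing the query point penalizes the Hessian trace [20].

## 3 Preliminaries and Analytical Framework

### 3.1 Problem Setting and Notations

There are $N$ examples, partitioned into nonempty client sets $I_1,\dots,I_n$. Example $a$ has a residual $r_a(w)$, its prediction minus its label, where $w\in\mathbb R^D$. Client $i$ computes gradients of

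$$f_i(w;\xi)=\tfrac12\sum_{a\in I_i}(r_a(w)+\xi_a)^2 .$$

Put $F_i=\frac12\sum_{a\in I_i}r_a^2$ and $F=\frac1n\sum_iF_i$. Let $J$ be the Jacobian of $r=(r_a)_a$, and let $K=JJ^\top$. The regular interpolating models form the manifold

$$\mathcal M=\{w:\ r(w)=0,\ K(w)\succ0\}.$$

Its tangent projection is $P=I-J^\top K^{-1}J$.

Upload $j$ is the gradient $g_j=\nabla f_{i(j)}(w^{t(j)};\xi_j)$, computed by client $i(j)$ at the model of iteration $t(j)$. A **linear rule** performs

$$w^{t+1}=w^t-\eta\sum_j\alpha_{t,j}\,g_j ,$$

where $i(j)$, $t(j)$ and the real coefficients $\alpha_{t,j}$ depend only on the arrival schedule. ACE has $\alpha_{t,j}=1/n$ while upload $j$ is cached.

The total weight of upload $j$ is $\lambda_j=\sum_t\alpha_{t,j}$. Let $\rho_i^t$ and $c_i^t$ be the sums of $\lambda_j$ and of $\lambda_j^2$ over the uploads with $i(j)=i$ and $t(j)=t$.

### 3.2 Assumptions

**Assumption 1 (Label Noise).** The map $r$ is $C^\infty$. The entries of all the $\xi_j$ are independent and uniform on $\{\pm\sigma\}$, with $\sigma>0$. They are independent of the schedule, on which we condition.

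**Assumption 2 (Regular Schedule).** There are constants $\rho_i,c_i>0$ and a sequence $\Gamma_T=T^{o(1)}$ such that the following hold for every $T$.

(a) For each $t\le T$, the uploads with $t(j)=t$ are used only at iterations in $[t,t+\Gamma_T]$. The absolute values of all their coefficients sum to at most $\Gamma_T$.

(b) For each client $i$ and each integer interval $I\subset[0,T]$,

$$\Big|\sum_{t\in I}(\rho_i^t-\rho_i)\Big|+\Big|\sum_{t\in I}(c_i^t-c_i)\Big|\le\Gamma_T\sqrt{|I|}.$$

**Assumption 3 (Interpolation).** The gradient flow of $F_\rho=\sum_i\rho_iF_i$ started at $w^0$ converges to a point $x_0\in\mathcal M$.

Appendix A verifies Assumption 2 for periodic schedules and for exponential computation times.

### 3.3 A Decomposition of the Long-Run Motion

We call $\rho_i$ the **objective weight** of client $i$, $c_i$ its **noise weight**, and $\theta_i=c_i/\rho_i$ its **temperature**. The zero-bias condition of [1] makes the objective weights equal. It does not equalize the noise weights.

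Each example inherits the weights of its client. Let $R,C,\Theta$ be the resulting diagonal $N\times N$ matrices. Define $\Omega(x)$ by

$$R^{-1}\Omega K+K\Omega R^{-1}=K\Theta-\Theta K. \tag{1}$$

The operator on the left is positive definite and commutes with transposition. Hence $\Omega$ is unique, smooth and antisymmetric.

Let $\mathcal S_c=\sum_ac_a\|\nabla r_a\|^2$. On $\mathcal M$ this equals $\sum_ic_i\operatorname{tr}\nabla^2F_i$. Define

$$\boxed{\,V=\underbrace{-\frac{\sigma^2}{4}P\nabla\mathcal S_c}_{\text{regularization}}\ \underbrace{-\ \frac{\sigma^2}{2}\sum_{a,b}\Omega_{ab}\,P\,\nabla^2r_a\nabla r_b}_{\text{circulation}}\,} \tag{2}$$

**Theorem 1 (Limit of the Final Model).** Suppose Assumptions 1–3 hold, and the solution of $\dot x=V(x)$ with $x(0)=x_0$ exists in $\mathcal M$ on $[0,s]$, where $s>0$. Run the rule for $T$ iterations with $\eta=\sqrt{s/T}$. Then $w^T\to x(s)$ in probability as $T\to\infty$.

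The proof is in Appendix B. The step size $\eta\propto\sqrt{n/T}$ prescribed in [1] corresponds to $s\propto n$. Under that tuning, the displacement caused by (2) does not vanish as $T$ grows.

## 4 Theoretical Comparison of AFL Algorithms

Suppose all clients work continuously, with independent exponential computation times. Successive uploads then come from independent clients, with probabilities $p_i$ proportional to their speeds. Table 1 gives the resulting weights, which are derived in Appendix A.

**Table 1.** Weights per upload, or per round for synchronous SGD.

| Rule | Objective weight $\rho_i$ | Noise weight $c_i$ | Temperature $\theta_i$ |
|---|---|---|---|
| Synchronous SGD | $1/n$ | $1/n^2$ | $1/n$ |
| Vanilla ASGD | $p_i$ | $p_i$ | $1$ |
| FedBuff, buffer $M$ | $p_i/M$ | $p_i/M^2$ | $1/M$ |
| Importance weighting | $1/n$ | $\dfrac1{n^2p_i}$ | $\dfrac1{np_i}$ |
| **ACE**, and CA²FL with buffer 1 | $1/n$ | $\dfrac{2-p_i}{n^2p_i}$ | $\dfrac{2-p_i}{np_i}$ |

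On both periodic and exponential schedules, ACE has $c_i=(2\bar d_i+1)/n^2$. Here $\bar d_i$ is the time average of the number of iterations since client $i$ last uploaded.

### 4.1 Existence of an Implicit Regularizer

**Theorem 2 (Dichotomy).** Fix a rule and a schedule satisfying Assumption 2.

(a) If all temperatures are equal, then $V=-\frac{\sigma^2}4P\nabla\mathcal S_c$ on every problem.

(b) Otherwise, let $G$ be any bounded smooth vector field on $\mathbb R^d$. There is a problem with $\mathcal M=\mathbb R^d\times\{0\}$ on which $V=(G,0)$, while every rule with equal temperatures has $V=0$.

Vanilla ASGD and FedBuff therefore always descend a regularizer. For ACE with exponential times, any difference in speeds permits periodic or chaotic limiting motion at zero training loss.

### 4.2 The Price of Neutrality

Call a rule **speed-neutral** on a given schedule if, on every problem, its field $V$ is a positive constant multiple of the field of synchronous SGD. Let $p_i>0$ be the limiting number of uploads of client $i$ per iteration. The sum $\sum_ic_i$ measures the noise variance injected per iteration.

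**Theorem 3 (The Inversion Is Forced).** Suppose Assumption 2 holds.

(a) A rule is speed-neutral if and only if neither $\rho_i$ nor $c_i$ depends on $i$.

(b) If $\rho_i=1/n$ for all $i$, then $\sum_ic_i\ge c_*:=n^{-2}\sum_i1/p_i$. If moreover $\sum_ic_i\le Qc_*$, then

$$\frac{c_i}{\sum_lc_l}\ \ge\ \frac1Q\cdot\frac{1/p_i}{\sum_l1/p_l}\qquad\text{for every }i .$$

(c) A speed-neutral rule with $\rho_i=1/n$ has

$$\sum_ic_i\ \ge\ c_*\cdot\frac{\max_i1/p_i}{\frac1n\sum_i1/p_i}.$$

Importance weighting attains $c_*$. The ratio in (c) is the largest computation time divided by the mean. It is exactly the factor by which the methods of [7–9] improve on the leading term of synchronous minibatch SGD. A linear rule must give up that whole gain to be speed-neutral.

Theorems 2 and 3 are proved in Appendix C.

### 4.3 A Repair Outside the Class

**Proposition 1 (Perturbed Queries).** Fix $\Lambda\ge0$. Compute each upload at $w^{t(j)}+\sqrt{\eta\Lambda}\,\varepsilon_j$, where the $\varepsilon_j$ are independent and uniform on $\{\pm1\}^D$. Then Theorem 1 holds with $V$ replaced by

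$$V-\tfrac\Lambda2P\nabla\operatorname{tr}\nabla^2F_\rho .$$

For ACE we have $F_\rho=F$, so the new term is a multiple of the synchronous field. After time is rescaled by $\Lambda$, the speed-dependent part of the field is $O(1/\Lambda)$. This variant discards no upload and never waits.

## 5 A Solvable Example

Consider a diagonal linear network with a shared predictor $\beta\in\mathbb R^d$ and one extra coefficient $e_a$ that can memorize example $a$. Write $w=(w_+,w_-)$ and set

$$(\beta,e)=w_+\odot w_+-w_-\odot w_-,\qquad r_a=\langle z_a,\beta\rangle+\mu e_a-y_a .$$

Here $z_a\in\{\pm1\}^d$ and $\mu>0$. A new input $z$ receives the prediction $\langle z,\beta\rangle$. Let $w^0$ have positive entries, and put $\bar c_a=c_a/\sum_bc_b$.

**Theorem 4 (The Selected Predictor).** Under Assumptions 1 and 2, take $\eta=\sqrt{s/T}$ and let $T\to\infty$, then $s\to\infty$. The predictor $\beta(w^T)$ converges to a minimizer $\hat\beta$ of

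$$\Psi(\beta)=\|\beta\|_1+\mu\sum_a\bar c_a\,|y_a-\langle z_a,\beta\rangle| . \tag{3}$$

The objective weights do not appear in (3). Vanilla ASGD weights the data of client $i$ by $p_i$, which is the familiar participation bias. ACE weights it by $(2-p_i)/p_i$.

To measure the effect on test error, give each client one example. Let the $z_a$ be independent and uniform, and let $y_a=\langle z_a,\beta^\star\rangle$. The vector $\beta^\star$ has $k$ nonzero entries, each equal to $\pm1$. Set $\mu=3\sqrt k$.

Computation times are exponential, and $m$ of the clients are $\kappa\ge1$ times slower than the rest, where $1\le m<n$. The test error is $\|\hat\beta-\beta^\star\|^2$, and the zero predictor has test error $k$.

**Theorem 5 (Sample Complexity).**

(a) Every rule satisfies

$$\mathbb P(\hat\beta\ne\beta^\star)\le9\sqrt{k\log(2d)\max_a\bar c_a}.$$

For synchronous SGD, Vanilla ASGD and FedBuff, $\max_a\bar c_a\le1/(n-m)$. For ACE, $\max_a\bar c_a\le2\kappa/n$.

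(b) For ACE, CA²FL with buffer 1, and importance weighting,

$$\mathbb E\|\hat\beta-\beta^\star\|^2\ \ge\ k\Big(1-2\sqrt{m/k}-\frac{6n}{\kappa m}\Big).$$

The proofs are in Appendix D.

**Comparative Insights.**

- **A factor $\kappa$ in data.** Take $m=k/16$. Vanilla ASGD recovers $\beta^\star$ with probability $0.99$ from $O(k\log d)$ clients, for every $\kappa$. ACE has expected error at least $k/4$ whenever $n\le\kappa k/384$, and $O(\kappa k\log d)$ clients suffice for it.
- **One straggler is enough.** Take $m=1$, $k$ large, $n\gg k\log d$ and $\kappa\gg n$. Vanilla ASGD is exact with high probability, while ACE gains almost nothing over the zero predictor.
- **Neither rule dominates.** A few very fast clients harm Vanilla ASGD in the same way.
- **The repair works here.** Proposition 1 replaces ACE's $c_i$ by $c_i+2\Lambda/(n\sigma^2)$. For $\Lambda\ge\sigma^2/(n\min_ip_i)$ this gives $\max_a\bar c_a\le2/n$, and $O(k\log d)$ clients again suffice.

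## 6 Conclusion

All-client aggregation equalizes the clients' weights in the objective. When the model interpolates, selection among minimizers is driven by a second set of weights, and ACE makes these increase with cache age. The resulting bias persists as $T\to\infty$ under the standard tuning and can cost an unbounded factor in data.

These results are asymptotic and concern squared loss with fresh label noise. We have not measured the size of the effect in practical training. Other losses and noise models remain open.

## References

[1] X. Chang, M. Yao, S. V. Krishnamurthy, C. R. Shelton, A. Chakraborty, A. Swami, S. Oymak, A. Roy-Chowdhury. Mitigating participation imbalance bias in asynchronous federated learning. arXiv:2511.19066.

[2] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS 2022.

[3] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS 2022.

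[4] Y. Wang et al. Tackling the data heterogeneity in asynchronous federated learning with cached update calibration. ICLR 2024.

[5] X. Wang, Y. Sun, H.-T. Wai, J. Zhang. Dual-delayed asynchronous SGD for arbitrarily heterogeneous data. arXiv:2405.16966.

[6] D. Blatt, A. Hero, H. Gauchman. A convergent incremental gradient method with a constant step size. SIAM J. Optim., 2007.

[7] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. arXiv:2305.12387.

[8] A. Maranjyan, P. Richtárik. Ringleader ASGD: the first asynchronous SGD with optimal time complexity under data heterogeneity. arXiv:2509.22860.

[9] A. Mahran, A. Maranjyan, P. Richtárik. Rescaled asynchronous SGD: optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434.

[10] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.

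[11] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.

[12] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.

[13] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.

[14] X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? ICLR 2023.

[15] R. Filliger, P. Reimann. Brownian gyrator: a minimal heat engine on the nanoscale. Phys. Rev. Lett., 2007.

[16] H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM J. Optim., 2017.

[17] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[18] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT 2020.

[19] S. Liu, Z. Zhu, Q. Qu, C. You. Robust training under label noise by over-parameterization. ICML 2022.

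[20] A. Orvieto, H. Kersting, F. Proske, F. Bach, A. Lucchi. Anticorrelated noise injection for improved generalization. ICML 2022.

## Appendix A. Weights of the Standard Rules

**Total weights.** Synchronous SGD has $\lambda_j=1/n$, Vanilla ASGD has $\lambda_j=1$, and importance weighting has $\lambda_j=1/(np_{i(j)})$. FedBuff has $\lambda_j=1/M$, where we count one iteration per upload and take zero steps while the buffer fills.

Let $\ell_j$ be the number of iterations from the arrival of upload $j$ to the next arrival from the same client. ACE has $\lambda_j=\ell_j/n$.

CA²FL with buffer 1 gives an upload weight $1$ on arrival and weight $1/n$ at each of the next $\ell_j$ iterations. It adds weight $-1$ when the upload is replaced. So it also has $\lambda_j=\ell_j/n$.

The lifetimes of one client's uploads tile the time axis, and $\ell^2=\sum_{d=0}^{\ell-1}(2d+1)$. For ACE this gives $\rho_i=1/n$ and $c_i=(2\bar d_i+1)/n^2$.

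**Periodic schedules.** If the arrival order is periodic and contains every client, delays are bounded and $(\rho_i^t,c_i^t)$ is eventually periodic. Assumption 2 holds with constant $\Gamma_T$.

**Exponential times.** The client that arrives at iteration $t-1$ receives $w^t$. For $t\ge2$, the pair $(\rho_i^t,c_i^t)$ is therefore a fixed function of the i.i.d. arrival labels from iteration $t-1$ up to that client's second return. The gaps of client $i$ are geometric, with $\mathbb E\ell=1/p_i$ and $\mathbb E\ell^2=(2-p_i)/p_i^2$. Taking expectations gives Table 1.

Put $L_T=\lceil\log^2T\rceil$. By Borel–Cantelli, almost surely and for all large $T$, no gap starting before iteration $2T$ exceeds $L_T$. This proves Assumption 2(a).

For (b), set $(\rho_i^t,c_i^t)$ to zero whenever one of its two gaps exceeds $L_T$. This changes the means by $o(1/T)$. The truncated variables are bounded by $O(L_T^2)$ and are independent within each residue class modulo $2L_T+1$. Apply Hoeffding's inequality in each class and take a union bound over the intervals in $[0,T]$. Borel–Cantelli then gives (b) almost surely, with $\Gamma_T$ polylogarithmic. ∎

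## Appendix B. Proof of the Limit Theorem

### B.1 Conventions

Let $U$ be a small closed $\delta$-neighborhood of the curve $x([0,s])$, and let $U'$ be its $\delta/2$-neighborhood. By the tubular neighborhood theorem, we may choose $\delta$ so that on $U$:

- $K$ is uniformly positive definite;
- the nearest-point projection $\pi$ onto $\mathcal M$ is smooth;
- $\|w-\pi(w)\|=O(\|r(w)\|)$.

For $x\in\mathcal M$ we have $\partial\pi(x)=P(x)$, and $\pi(x+\nu)=x$ for small normal vectors $\nu$.

Multiply $r$ by a smooth cutoff equal to one on a ball whose interior contains $U$ and the closure of the trajectory in Assumption 3. All derivatives of $r$ are then bounded. The proof shows that the iterates stay in this ball with probability tending to one, so the cutoff does not affect the conclusion.

We write $\tilde O(\eta^p)$ for a quantity bounded by a deterministic $\eta^pT^{o(1)}$, uniformly in $t\le T$. We write $\mathrm{md}(\eta^p)$ for a martingale difference of that size.

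By Azuma's inequality and a union bound, with probability tending to one, the sum of an $\mathrm{md}(\eta^p)$ sequence over every interval $I\subset[0,T]$ is $\tilde O(\eta^p\sqrt{|I|})$. We use finitely many such sequences, stopped where indicated, and work on the event where all these bounds hold.

### B.2 Proof of Theorem 1

**Step 1: Removing the delays.** Let $R_t$ and $C_t$ be the diagonal matrices built from $\rho_i^t$ and $c_i^t$. Define $v^0=w^0$ and

$$v^{t+1}=v^t-\eta\sum_{j:\,t(j)=t}\lambda_jg_j=v^t-\eta J(w^t)^\top\big(R_t\,r(w^t)+\xi^t\big). \tag{a.1}$$

Here $\xi^t$ collects the weighted label noise of these uploads. It is centered, is $\tilde O(1)$, and has covariance $\sigma^2C_t$.

Let $\mathcal F_t$ be generated by the noise of the uploads with $t(j)<t$. Then $w^t$ and $v^t$ are $\mathcal F_t$-measurable, and $\xi^t$ is independent of $\mathcal F_t$. By Assumption 2(a),

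$$w^t-v^t=\eta\sum_{j:\,t(j)<t}\ \sum_{t'\ge t}\alpha_{t',j}\,g_j=\tilde O(\eta). \tag{a.2}$$

**Step 2: Reaching the manifold and staying near it.** Fix $H>0$. Uniformly over $h\le H/\eta$ with $t+h\le T$,

$$v^{t+h}=v^t-\eta\sum_{t'=t}^{t+h-1}\nabla F_\rho(v^{t'})+\tilde O(\eta^{1/2}).$$

There are three errors to check.

- Replacing $w$ by $v$ in the drift costs $\tilde O(\eta)$, by (a.2).
- The noise sums to $\tilde O(\eta^{1/2})$.
- The remaining error is $\eta\sum_i\sum_{t'}(\rho_i^{t'}-\rho_i)\nabla F_i(v^{t'})$. The partial sums of $\rho_i^{t'}-\rho_i$ are $\tilde O(\eta^{-1/2})$, and $\nabla F_i(v^{t'})$ has total variation $\tilde O(1)$ on the interval. Summation by parts gives $\tilde O(\eta^{1/2})$.

By Gronwall's inequality, $v^{t+h}$ is within $\tilde O(\eta^{1/2})$ of the gradient flow of $F_\rho$ run from $v^t$ for time $\eta h$.

Along that flow, $\dot r=-KRr$. Inside $U$, the norm $|r|:=\|R^{1/2}r\|$ therefore decays at a fixed exponential rate, and the speed of the flow is $O(|r|)$. A flow started in $U'$ with $|r|$ small enough thus remains in $U$.

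Write $r^t=r(v^t)$. Take $H$ large and put $B=\lfloor H/\eta\rfloor$. Whenever $v^t\in U'$ and $|r^t|$ is below a fixed small constant,

$$|r^{t+B}|\le\tfrac12|r^t|+\tilde O(\eta^{1/2}),\qquad\max_{h\le B}\|v^{t+h}-v^t\|\le C_0|r^t|+\tilde O(\eta^{1/2}). \tag{a.3}$$

Fix a small $\epsilon>0$. Below, $C_0$ denotes constants independent of $\epsilon$ and $T$.

By Assumption 3, $v$ is within $2\epsilon$ of $x_0$ after a deterministic number $O(1/\eta)$ of steps. Applying (a.3) a further $\lceil\log_2(1/\eta)\rceil$ times gives a deterministic time $t_0=\tilde O(1/\eta)$ with

$$\|v^{t_0}-x_0\|\le C_0\epsilon,\qquad|r^{t_0}|=\tilde O(\eta^{1/2}).$$

Further applications give $|r^t|\le\Gamma_T'\eta^{1/2}$ up to and including the exit time from $U'$, for a deterministic $\Gamma'_T=T^{o(1)}$.

Let $t_1$ be the first $t\ge t_0$ at which $t=T$, or $v^t\notin U'$, or this bound fails. It is a stopping time, and on our event the third cause does not occur.

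**Step 3: One-step expansions.** Let $t_0\le t<t_1$, and put

$$x^t=\pi(v^t),\qquad Z^t=r^t(r^t)^\top/\eta=\tilde O(1).$$

Quantities written without an argument are evaluated at $x^t$. Since $v^t-x^t$ lies in the row space of $J$, Taylor's formula and (a.2) give

$$w^t-x^t=J^\top K^{-1}r^t+\tilde O(\eta). \tag{a.4}$$

Split the increment in (a.1) as $\Delta_1+\Delta_2$, where

$$\Delta_1=-\eta J^\top\big(R_tr(w^t)+\xi^t\big),\qquad\Delta_2=-\eta\big(J(w^t)-J\big)^\top\big(R_tr(w^t)+\xi^t\big).$$

Then $\Delta_1=\tilde O(\eta)$ and $\Delta_2=\tilde O(\eta^{3/2})$. The vector $\Delta_1$ is normal at $x^t$, so $\pi(v^t+\Delta_1)=x^t$. Hence

$$x^{t+1}-x^t=\partial\pi(v^t)\Delta_2+\tilde O(\eta^{5/2}).$$

The part of $\partial\pi(v^t)\Delta_2$ containing $\xi^t$ is $\mathrm{md}(\eta^{3/2})$. In the other part, use (a.4), $r(w^t)=r^t+\tilde O(\eta)$ and $\partial\pi(v^t)=P+\tilde O(\eta^{1/2})$. With the notation

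$$\mathcal B[Y]=\sum_{a,b}(YK^{-1})_{ab}\,P\nabla^2r_a\nabla r_b,$$

we obtain

$$x^{t+1}-x^t=-\eta^2\mathcal B[R_tZ^t]+\mathrm{md}(\eta^{3/2})+\tilde O(\eta^{5/2}). \tag{a.5}$$

Next, the matrix $K_t=J(v^t)J(w^t)^\top$ is $\mathcal F_t$-measurable and equals $K+\tilde O(\eta^{1/2})$. The residual satisfies

$$r^{t+1}=r^t-\eta K_t(R_tr^t+\xi^t)+\tilde O(\eta^2).$$

Taking outer products and centering $\xi^t(\xi^t)^\top$ gives

$$Z^{t+1}-Z^t=\eta\big(\sigma^2KC_tK-KR_tZ^t-Z^tR_tK\big)+\mathrm{md}(\eta^{1/2})+\tilde O(\eta^{3/2}). \tag{a.6}$$

**Step 4: Eliminating $Z$.** The operator $\mathcal LY=KRY+YRK$ is invertible, because $KR$ has positive eigenvalues. Define

$$\mathcal Q[Y]=\mathcal B[R\,\mathcal L^{-1}Y],\qquad\hat x^t=x^t-\eta\,\mathcal Q[Z^t].$$

The operator $\mathcal Q$ is smooth in $x^t$, so it changes by $\tilde O(\eta^{3/2})$ per step. By (a.5) and (a.6),

$$\hat x^{t+1}-\hat x^t=-\eta^2\Big(\mathcal B[R_tZ^t]+\mathcal Q\big[\sigma^2KC_tK-KR_tZ^t-Z^tR_tK\big]\Big)+\mathrm{md}(\eta^{3/2})+\tilde O(\eta^{5/2}).$$

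Over at most $T=s/\eta^2$ steps, the last two terms sum to $\tilde O(\eta^{1/2})$.

The large bracket is linear in $(R_t,C_t)$. Its coefficients are $\tilde O(1)$ and change by $\tilde O(\eta^{1/2})$ per step. Freeze them on blocks of $W=\lceil\eta^{-1/3}\rceil$ steps and apply Assumption 2(b). Replacing $(R_t,C_t)$ by $(R,C)$ then changes every partial sum by at most

$$\eta^2\,(T/W+1)\cdot\tilde O\big(W^{1/2}+W^2\eta^{1/2}\big)=\tilde O(\eta^{1/6}).$$

After this replacement the terms in $Z^t$ cancel, since $\mathcal Q[\mathcal LZ]=\mathcal B[RZ]$. Also $\hat x^t-x^t=\tilde O(\eta)$. Thus, for $t_0\le t\le t_1$,

$$x^t=x^{t_0}-\eta^2\sum_{t'=t_0}^{t-1}\mathcal Q[\sigma^2KCK]\big|_{x^{t'}}+\tilde O(\eta^{1/6}). \tag{a.7}$$

**Step 5: Identifying the drift.** Let $\Sigma=\frac{\sigma^2}2R^{-1}(C+\Omega)K$. Equation (1) says exactly that $\Sigma$ is symmetric. Therefore

$$KR\Sigma=\tfrac{\sigma^2}2K(C+\Omega)K,\qquad\Sigma RK=\tfrac{\sigma^2}2K(C-\Omega)K .$$

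Adding these gives $\mathcal L\Sigma=\sigma^2KCK$. The drift in (a.7) is thus

$$-\mathcal B[R\Sigma]=-\frac{\sigma^2}2\sum_{a,b}(C+\Omega)_{ab}\,P\nabla^2r_a\nabla r_b .$$

This equals $V$, since $\nabla\|\nabla r_a\|^2=2\nabla^2r_a\nabla r_a$.

The field $V$ is smooth and $\eta^2t_0\to0$. Gronwall's inequality applied to (a.7) gives

$$\|v^t-x(\eta^2t)\|\le C_0\epsilon+o(1)\qquad(t_0\le t\le t_1).$$

For small $\epsilon$ this excludes an exit from $U'$, so $t_1=T$. Since $\epsilon$ is arbitrary, (a.2) completes the proof. ∎

### B.3 Proof of Proposition 1

Include the $\varepsilon_j$ in the filtration. Expand each gradient to second order in its perturbation, and use $\mathbb E\,\varepsilon_j\varepsilon_j^\top=I$. The right side of (a.1) gains the term

$$E_t=-\frac{\eta^2\Lambda}2\sum_i\rho_i^t\,\nabla\operatorname{tr}\nabla^2F_i(w^t)+\mathrm{md}(\eta^{3/2})+\tilde O(\eta^{5/2}).$$

Since $E_t=\tilde O(\eta^{3/2})$, Steps 1 and 2 are unaffected.

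In Step 3, add $E_t$ to $\Delta_2$. Equation (a.5) gains the drift $-\frac{\eta^2\Lambda}2\sum_i\rho_i^tP\nabla\operatorname{tr}\nabla^2F_i$. Equation (a.6) gains only $\mathrm{md}(\eta)+\tilde O(\eta^{3/2})$, which its error terms absorb.

Step 4 replaces $\rho_i^t$ by $\rho_i$ as before, and Step 5 concludes. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

If $\Theta$ is a multiple of the identity, then (1) gives $\Omega=0$. This proves (a).

For (b), suppose $\theta_1\ne\theta_2$. Put

$$\chi=\frac{\rho_1\rho_2(\theta_2-\theta_1)}{\rho_1+\rho_2}\ne0 .$$

Choose $G_0>\sup_x\|G(x)\|_\infty$ and set $\nu=2G_0/(\sigma^2\chi)$. For $l=1,\dots,d$, define

$$\phi_l(x)=\frac\pi4-\frac14\arcsin\frac{G_l(x)}{G_0},\qquad\psi_{1l}=\nu x_l+\phi_l,\qquad\psi_{2l}=\nu x_l-\phi_l .$$

The parameters are $x\in\mathbb R^d$, vectors $h_1,\dots,h_d\in\mathbb R^2$, and one scalar for each client $i\ge3$. That scalar is the client's only residual. Client $i\in\{1,2\}$ has the $d$ residuals

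$$r_{il}=\big\langle h_l,\ (\cos\psi_{il},\sin\psi_{il})\big\rangle .$$

Since $2\phi_l\in(\pi/4,3\pi/4)$, the two unit vectors attached to each $l$ are linearly independent. Hence $\mathcal M=\mathbb R^d\times\{0\}$.

On $\mathcal M$ every $\nabla r_a$ has norm one, so $P\nabla\mathcal S_c=0$ for every choice of weights. By part (a), every rule with equal temperatures has $V=0$.

On $\mathcal M$, the matrix $K$ is block diagonal. The block of the pair $(1l,2l)$ has diagonal entries $1$ and off-diagonal entries $\cos2\phi_l$. Substitution in (1) shows that $\Omega$ has the same block structure, with

$$\Omega_{1l,2l}\Big(\frac1{\rho_1}+\frac1{\rho_2}\Big)=(\theta_2-\theta_1)\cos2\phi_l .$$

That is, $\Omega_{1l,2l}=\chi\cos2\phi_l$.

Direct differentiation on $\mathcal M$ gives

$$P\nabla^2r_{1l}\nabla r_{2l}=-\sin(2\phi_l)\nabla\psi_{1l},\qquad P\nabla^2r_{2l}\nabla r_{1l}=\sin(2\phi_l)\nabla\psi_{2l}.$$

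Because $\psi_{1l}+\psi_{2l}=2\nu x_l$, their difference is $-2\nu\sin(2\phi_l)$ times the $l$-th coordinate vector. By (2),

$$V_l=\sigma^2\nu\chi\cos2\phi_l\sin2\phi_l=G_0\sin4\phi_l=G_l .\qquad∎$$

### C.2 Proof of Theorem 3

(a) If $\rho$ and $c$ are both constant, Theorem 2(a) gives speed-neutrality.

Conversely, a speed-neutral rule has equal temperatures, by Theorem 2(b). Consider the problem with parameters $(x_i,h_i)_{i\le n}$ and one residual $r_i=h_ie^{x_i}$ per client. On it, $V_i=-\frac{\sigma^2}2c_ie^{2x_i}$. Proportionality to the synchronous field forces $c$ to be constant. Then $\rho_i=c_i/\theta_i$ is constant as well.

(b) Apply Cauchy–Schwarz to the weights $\lambda_j$ of client $i$ with $t(j)\le T$, and let $T\to\infty$. This gives $\rho_i^2\le p_ic_i$. Thus $c_i\ge1/(n^2p_i)$, which implies both claims.

(c) By (a) and this inequality, every $c_i$ is at least $\max_l1/(n^2p_l)$. Summing over $i$ gives the claim. ∎

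## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 4

Write $q=w\odot w$ and $q^0=w^0\odot w^0$. Then $r=Aq-y$ for a matrix $A$ of full row rank, with rows $A_a$. We have

$$\nabla r_a=2w\odot A_a,\qquad\nabla^2r_a\nabla r_b=4w\odot A_a\odot A_b .$$

The second expression is symmetric in $a$ and $b$, so the circulation vanishes. With $\omega_l=\sum_ac_aA_{al}^2>0$, we get $\mathcal S_c=4\langle\omega,q\rangle$ and

$$V=-2\sigma^2P(\omega\odot w).$$

**Solving the limit equation.** Let $\mathrm{KL}(q\|q')=\sum_l\big(q_l\log(q_l/q_l')-q_l+q_l'\big)$, and define

$$q(s)=\arg\min\big\{4\sigma^2s\langle\omega,q\rangle+\mathrm{KL}(q\|q^0):\ Aq=y,\ q\ge0\big\}. \tag{a.8}$$

The feasible set contains a strictly positive point. Hence $q(s)$ is strictly positive, and it is the unique feasible point satisfying

$$\log q(s)-\log q^0+4\sigma^2s\,\omega\in\operatorname{range}(A^\top). \tag{a.9}$$

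It is smooth in $s$ by the implicit function theorem.

Put $x(s)=\sqrt{q(s)}\in\mathcal M$. Differentiating (a.9) shows that $\dot x+2\sigma^2\omega\odot x$ is normal to $\mathcal M$. Since $\dot x$ is tangent, $\dot x=V(x)$ for all $s\ge0$.

**Checking Assumption 3.** Along the gradient flow of $F_\rho$ we have $\frac d{dt}\log q=-4A^\top Rr$. Therefore

$$\frac d{dt}\mathrm{KL}\big(q(0)\,\|\,q\big)=-4\,r^\top Rr ,$$

where $q(0)$ is given by (a.8). The flow thus stays in a compact subset of the open orthant, and $r\to0$ by LaSalle's principle. Every limit point is feasible and satisfies (a.9) with $s=0$. So the flow converges to $x(0)$, and Theorem 1 gives $w^T\to x(s)$.

**The limit $s\to\infty$.** Among the feasible minimizers of $\langle\omega,q\rangle$, let $q^\circ$ be the unique one with least $\mathrm{KL}(\cdot\|q^0)$. Comparing $q(s)$ with $q^\circ$ in (a.8) gives

$$\mathrm{KL}(q(s)\|q^0)\le\mathrm{KL}(q^\circ\|q^0),\qquad\langle\omega,q(s)-q^\circ\rangle\le\frac{\mathrm{KL}(q^\circ\|q^0)}{4\sigma^2s}.$$

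Hence $q(s)\to q^\circ$.

For a given $(\beta,e)$, the least value of $\langle\omega,q\rangle$ is

$$\Big(\sum_ac_a\Big)\|\beta\|_1+\mu^2\sum_ac_a|e_a| .$$

Feasibility means $\mu e_a=y_a-\langle z_a,\beta\rangle$. Substituting and dividing by $\sum_ac_a$ gives (3). ∎

### D.2 Proof of Theorem 5

(a) Define the nonnegative random variable

$$\Xi=\sup_{\|h\|_1\le1}\sum_a\bar c_a\big(\mathbb E|\langle z_a,h\rangle|-|\langle z_a,h\rangle|\big).$$

Let $\varepsilon_a$ be independent uniform signs. Symmetrization, the contraction principle and the sub-Gaussian maximal inequality give

$$\mathbb E\,\Xi\le2\,\mathbb E\Big\|\sum_a\bar c_a\varepsilon_az_a\Big\|_\infty\le2\|\bar c\|_2\sqrt{2\log(2d)} .$$

Khintchine's inequality gives $\mathbb E|\langle z_a,h\rangle|\ge\|h\|_2/\sqrt2$. Sparsity gives

$$\|\beta^\star+h\|_1-\|\beta^\star\|_1\ge\|h\|_1-2\sqrt k\|h\|_2 .$$

Therefore, for every $h$,

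$$\Psi(\beta^\star+h)-\Psi(\beta^\star)\ge(1-\mu\Xi)\|h\|_1+\Big(\frac3{\sqrt2}-2\Big)\sqrt k\,\|h\|_2 .$$

If $\mu\Xi\le1$, then $\beta^\star$ is the unique minimizer. Markov's inequality, together with $\|\bar c\|_2^2\le\max_a\bar c_a$ and $6\sqrt2<9$, gives the stated probability.

It remains to bound the weights using Table 1. For synchronous SGD, Vanilla ASGD and FedBuff, all $n-m$ fast clients have the largest weight. For ACE, the ratio of a slow weight to a fast weight lies in $[\kappa,2\kappa]$. These facts give the two bounds on $\max_a\bar c_a$.

(b) For these rules, a slow client has at least $\kappa$ times the weight of a fast one. The fast clients therefore have total normalized weight at most $n/(\kappa m)$.

Restrict the inputs of the $m$ slow clients to the support of $\beta^\star$, and let $\Pi$ be the orthogonal projection onto their span. The vector $\beta'=\Pi\beta^\star$ fits every slow example exactly.

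The law of the inputs is invariant under flipping the sign of any coordinate, so $\mathbb E\Pi$ is diagonal. Hence $\mathbb E\|\beta'\|_2^2=\mathbb E\operatorname{tr}\Pi\le m$. Since $\beta'$ has at most $k$ nonzero entries, $\mathbb E\|\beta'\|_1\le\sqrt{km}$.

The input $z_a$ of a fast client is independent of $\beta'$, and $\|\beta^\star-\beta'\|_2\le\sqrt k$. Thus $\mathbb E|y_a-\langle z_a,\beta'\rangle|\le\sqrt k$. Combining these bounds,

$$\mathbb E\|\hat\beta\|_1\le\mathbb E\Psi(\hat\beta)\le\mathbb E\Psi(\beta')\le\sqrt{km}+\frac{3kn}{\kappa m}.$$

Finally,

$$\|\hat\beta-\beta^\star\|^2\ge k-2\langle\hat\beta,\beta^\star\rangle\ge k-2\|\hat\beta\|_1 .$$

Taking expectations proves the claim. ∎
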